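\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hg}{\mathbb{H}}
\newcommand{\SW}{\mathbb{SW}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{The Metric of Attention:\\ Transformers Are Lipschitz in the One-Dimensional\\ Marginals of Their Context}
\author{Claude}
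\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularity theory of attention treats a context as a probability measure and bounds the response of a network by a Wasserstein distance. In high dimension, that distance can be large for contexts that no bounded network can tell apart. We determine the metric to which such networks actually respond. For softmax Transformers with bounded weights and analytic activations, the largest difference of outputs on two contexts is bounded above and below by discounted moments of their \emph{one-dimensional} marginals. Both bounds are linear, and neither depends on the dimension, the context length, or the number of heads and layers at a given total weight. In particular, these Transformers are Lipschitz for the max-sliced Wasserstein distance, and whatever one of them distinguishes is distinguished, with proportional advantage, by a single neuron averaged over the tokens. The constant is doubly exponential in the total weight, and must be. The proof rests on a dimension-free Wiener--L\'evy theorem. We apply the result to sub-sampled contexts, moment projections and infinitely deep networks.
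\end{abstract}

\tableofcontents

\section{Introduction}

\citet{vuckovic2020} described self-attention \citep{vaswani2017} as a transformation of the empirical measure of its tokens, and proved that this transformation is Lipschitz for the Wasserstein distance $\W_1$. Their description lets one compare inputs of different lengths. They used it to ask how the output changes when a context is sub-sampled or mis-specified, and why a model may fail to separate two sentences. Wasserstein estimates have since become the standard way to express the stability of attention.

Such estimates are one-sided, and in high dimension they can be uninformative. A context of $N$ orthonormal tokens is at distance at least $1/\sqrt2$ from every sub-sample of at most half its tokens, however large $N$ is. No improvement of the Lipschitz constant changes this. To learn which contexts attention can separate, one has to change the metric and prove a converse.

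\paragraph{Objective and Contributions.} Let $\D_S(\mu,\nu)$ be the largest difference that a Transformer of total weight $S$ can produce between the contexts $\mu$ and $\nu$. Let
\[
\M_t(\mu,\nu):=\sup_{|u|\le1}\ \sup_{n\ge1}\ e^{-tn}\Big|\int T_n(\ip ux)\,(\mu-\nu)(\dd x)\Big|,
\]
where $T_n$ is the $n$th Chebyshev polynomial. Our main result, Theorem~\ref{thm:main}, reads
\[
\tfrac14\,\M_{t_+}\ \le\ \D_S\ \le\ \text{constant}\cdot\M_{t_-},\qquad t_\pm=e^{-\Theta(S)},
\]
uniformly in the dimension. Its parts and consequences are as follows.
\begin{enumerate}
\item A bounded holomorphic function of a superposition of exponentials is again such a superposition, with a dimension-free bound. This lets us divide by the softmax normalizer, and then pass through all the layers at once.
\item The metrics $\M_t$ characterize the Lipschitz geometry of the Transformers we study. A metric makes all of them Lipschitz, uniformly in the dimension, if and only if it dominates every $\M_t$.
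\item The doubly exponential growth of the constant is necessary. So is a restriction on the activations: with ReLU, even H\"older continuity for the max-sliced distance fails.
\item One random sample of $O(\varepsilon^{-2})$ tokens can replace the context for all networks of a given weight simultaneously. On a fixed context, a deep network is approximated by a shallow one at the Monte Carlo rate.
\end{enumerate}

Sections~\ref{sec:prelim} and~\ref{sec:model} introduce the metrics and the networks. Section~\ref{sec:structure} contains the composition theorem, and Section~\ref{sec:regularity} the two-sided estimate. Applications and earlier work are discussed in Sections~\ref{sec:applications} and~\ref{sec:related}. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Contexts and Attention}

We write $|\cdot|$ for the Euclidean norm on $\R^d$ or $\C^d$, and $\ip\zeta z=\sum_j\zeta_jz_j$ for the \emph{bilinear} pairing. Matrices carry the operator norm. The closed unit ball of $\R^d$ is $B$. The token space $E$ is either $B$ or the unit sphere.

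A \textbf{context} is a probability measure $\mu\in\calP(E)$, for example the empirical measure of a sequence whose positions are encoded in its tokens. We write $\mu(f)=\int f\,\dd\mu$. As in \citet{vuckovic2020}, softmax is expressed by the Boltzmann--Gibbs transformation $\Psi_g(\mu)(\dd y)=g(y)\mu(\dd y)/\mu(g)$.

\subsection{Sliced Metrics}

The metric $\M_t$ decreases with $t$. We compare it with the \textbf{single-neuron distance} and the \textbf{max-sliced Wasserstein distance} \citep{deshpande2019}:
\[
\Hg(\mu,\nu):=\sup_{|u|\le1,\ |b|\le1}\big|(\mu-\nu)\big((\ip u\cdot-b)_+\big)\big|,
\qquad
\SW(\mu,\nu):=\sup_{|u|\le1,\ \|\phi\|_{Lip}\le1}\big|(\mu-\nu)\big(\phi(\ip u\cdot)\big)\big|.
\]
On $[-1,1]$ we have $|T_n|\le1$, $|T_n'|\le n^2$, $|T_n''|\le n^4/3$, and
\begin{equation}\label{eq:hinge}
T_n(s)=T_n(-1)+T_n'(-1)(s+1)_++\int_{-1}^1T_n''(b)(s-b)_+\,\dd b .
\end{equation}
Since $2n^4e^{-tn}\le10t^{-4}$, it follows that
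\begin{equation}\label{eq:chain}
\tfrac1{10}\,t^4\,\M_t\ \le\ \Hg\ \le\ \SW\ \le\ \W_1 .
\end{equation}

\section{Modelling Deep Networks}\label{sec:model}

Fix $R\ge10$. The letter $C$ denotes absolute constants, and $C_R,c_R$ denote positive constants depending only on $R$. Their values may change from line to line.

Tokens are padded with zeros to a residual stream $\R^D$ of any dimension $D\ge d$. In a \textbf{plain} network we put $\hat x=x$. In a \textbf{normalized} network we put $\hat x=x/\sqrt{\eta+|x|^2}$, with $\eta\in[1/R,R]$.

\begin{definition}[Network]\label{def:network}
A network with $L$ layers maps a context $\mu$ and a query $x$ to $F(\mu,x)=F_L(\mu,x)$, where
\[
F_0(\mu,x)=x,\qquad F_\ell(\mu,x)=F_{\ell-1}(\mu,x)+\beta^\mu_\ell\big(\hat F_{\ell-1}(\mu,x)\big).
\]
Let $\mu_{\ell-1}$ be the image of $\mu$ under $\hat F_{\ell-1}(\mu,\cdot)$. Each block $\beta_\ell^\mu$ is a finite sum of units of two kinds.
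\begin{itemize}
\item A \textbf{head} is a map $\xi\mapsto\int Vy\;\Psi_{\exp\ip{A\xi}{\cdot}}(\mu_{\ell-1})(\dd y)$ with $\|A\|\le R$. Its weight is $\|V\|$.
\item A \textbf{neuron} is a map $\xi\mapsto\phi(\ip w\xi)\,\psi(\ip{w'}\xi)\,v$ with $|w|,|w'|\le1$. The activations $\phi,\psi$ are real on $[-2R,2R]$, and holomorphic and bounded by $R^2$ on its open $1/R$-neighbourhood in $\C$. Its weight is $|v|$.
\end{itemize}
The \textbf{weight} of the network is the sum of the weights of all units in all layers.
\end{definition}

\begin{assumption}\label{assump}
A plain network satisfies $|F_\ell(\mu,x)|\le R$ for all $\ell$, $\mu\in\calP(B)$ and $x\in B$. Normalized networks are admitted only when $E$ is the sphere, and need no such bound.
\end{assumption}

\begin{definition}[Attention Distance]
$\D_S(\mu,\nu)$ is the supremum of $|F(\mu,x)-F(\nu,x)|$ over all $x\in E$ and all networks of weight at most $S$.
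\end{definition}

\begin{remark}
Nothing restricts $d$, $D$, $L$ or the number of units. Consider a feedforward map $W_2\sigma(W_1\xi+b)$ with $\sigma$ equal to GELU, SiLU, softplus or $\tanh$, and with rows $w_j$ of $W_1$ of norm at most $R$. Taking $\phi_j(s)=(\sigma(|w_j|s+b_j)-\sigma(b_j))/|w_j|$ and $\psi_j=1$ writes it as a constant plus neurons of total weight at most $\|W_1\|_F\|W_2\|_F$. The factor $\psi$ accommodates gated blocks. Networks without skip connections are obtained by letting each block write into fresh coordinates. Mean pooling is a head with $A=0$.
\end{remark}

\section{Structural Analysis of Attention}\label{sec:structure}

As functions of the query, the numerator and denominator of a head are superpositions of exponentials. Their quotient may have poles close to $B$, so its power series is of no use. We show that the quotient, and indeed the whole network, is still a superposition of exponentials with complex frequencies.

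\paragraph{Background.} For $t>0$ consider the ellipsoid $\Omega_t\supset B$ and its support function $h_t(\zeta)=\max_{z\in\Omega_t}\re\ip\zeta z$:
\[
\Omega_t:=\Big\{z\in\C^d:\frac{|\re z|^2}{\cosh^2t}+\frac{|\im z|^2}{\sinh^2t}\le1\Big\},
\qquad h_t(\zeta)^2=\cosh^2t\,|\re\zeta|^2+\sinh^2t\,|\im\zeta|^2 .
\]
The function $h_t$ is a real Hilbert norm on $\C^d$, and real orthogonal projections do not increase it. Comparing coefficients gives
\begin{equation}\label{eq:gap}
h_t(\zeta)\le(1-t^2)\,h_{2t}(\zeta)\le h_{2t}(\zeta)-2t^3|\zeta|\qquad(0<t\le1/10).
\end{equation}

\begin{definition}[Exponential Norm]
Let $X$ be a complex Banach space. A \textbf{representation} of $u:B\to X$ is an identity
\[
u(x)=\int a(\theta)\,e^{\ip{\zeta(\theta)}x}\,m(\dd\theta),\qquad x\in B,
\]
with $m$ a $\sigma$-finite measure, $\zeta$ a measurable map into $\C^d$, and $a$ a strongly measurable map into $X$. Its \textbf{cost} is $\int\|a\|e^{h_t(\zeta)}\dd m$. The infimum of the costs is $\|u\|_t$.
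\end{definition}

The norm $\|u\|_t$ increases with $t$ and dominates $\sup_B\|u\|$. Disjoint unions of representations show that it is countably subadditive. Products of representations show that it is submultiplicative, so $\|e^u\|_t\le e^{\|u\|_t}$ when $X$ is a unital Banach algebra. Averaging $z^{-1}e^{z\ip vx/|v|}$ over $|z|=1$ gives $\|\ip v\cdot\|_t\le3|v|$ for $t\le1/10$.

\subsection{Composition}

\begin{theorem}[Dimension-Free Wiener--L\'evy Theorem]\label{thm:wiener}
Let $X,X'$ be complex Banach spaces and $0<\delta\le1/10$. Let $u:B\to X$ satisfy $\|u\|_\delta\le1/\delta$. Let $\Phi$ be an $X'$-valued map, holomorphic and bounded by $1/\delta$ on the open $\delta$-neighbourhood of $u(B)$. Then
\[
\|\Phi\circ u\|_{\delta^7}\le\exp(\delta^{-C}),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:wiener}. We project onto $\delta^{-O(1)}$ principal directions of the frequencies and expand $\Phi$ around $u(Px)$. The remainder $u(x)-u(Px)$ need not have small exponential norm. Its \emph{powers} do, because each new frequency is nearly orthogonal to the sum of the earlier ones.
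\end{proof}

\subsection{From Exponentials to One-Dimensional Moments}

\begin{proposition}\label{prop:ridge}
Let $0<t\le1/10$ and $\zeta\in\C^d$. On $B$ there is an expansion
\[
e^{\ip\zeta x-h_t(\zeta)}=\sum_ic_i\,T_{n_i}(\ip{u_i}x),\qquad u_i\in B,\qquad\sum_i|c_i|\,e^{n_it^2/4}\le Ct^{-6}.
\]
Consequently, every $f:B\to\C$ with $\|f\|_t<\infty$ satisfies
\[
|\mu(f)-\nu(f)|\le Ct^{-6}\,\|f\|_t\;\M_{t^2/4}(\mu,\nu).
\]
\end{proposition}

The proof is in Appendix~\ref{app:ridge}.

\subsection{The Whole Network}

\begin{proposition}\label{prop:network}
Consider a network of weight at most $S$, with $S\ge1$, and a finitely supported context $\mu$. For all $\ell$ and all $a,b\in\R^D$ with $|a|\le R^2$, $|b|\le1$, each of the functions
\[
F_\ell(\mu,x)-x,\qquad e^{\ip a{\hat F_\ell(\mu,x)}},\qquad\ip b{\hat F_\ell(\mu,x)}\,e^{\ip a{\hat F_\ell(\mu,x)}}
\]
agrees on $E$ with a function $f$ such that $\|f\|_t\le\exp(e^{C_RS})$, where $t=e^{-C_RS}$.
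\end{proposition}

\begin{proof}[Proof Sketch]
We use Theorem~\ref{thm:wiener} in two stages, whatever the depth. It is applied first to each unit, regarded as a function of the query whose values are functions of the residual state. It is then applied to the map that takes a list of blocks and runs the residual recursion. See Appendix~\ref{app:network}.
\end{proof}

\section{Regularity of Attention}\label{sec:regularity}

\begin{theorem}\label{thm:main}
For all $S\ge5$, all dimensions $d$ and all $\mu,\nu\in\calP(E)$,
\[
\tfrac14\,\M_{t_+}(\mu,\nu)\ \le\ \D_S(\mu,\nu)\ \le\ \exp(e^{C_RS})\;\M_{t_-}(\mu,\nu),
\]
where $t_+=3\ln(5R)\,2^{-S/12}$ and $t_-=e^{-C_RS}$. In particular,
\begin{equation}\label{eq:neuron}
\D_S\ \le\ \exp(e^{C_RS})\,\Hg\ \le\ \exp(e^{C_RS})\,\SW .
\end{equation}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}. The bound~\eqref{eq:neuron} then follows from~\eqref{eq:chain}.
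\end{proof}

Since $t_+\to0$ as $S\to\infty$, the theorem identifies all the metrics that could serve in its place. Suppose a metric $\Delta$ on contexts is given in every dimension. Then $\sup\D_S/\Delta<\infty$ for every $S$ if and only if $\sup\M_t/\Delta<\infty$ for every $t$, where the suprema range over all dimensions and all pairs of distinct contexts.

The lower bound uses neurons with polynomial activations. If one asks only whether two contexts can be separated at all, a single head suffices.

\begin{corollary}\label{cor:head}
Let $\mu_j,\nu_j$ be contexts on unit balls of arbitrary dimensions $d_j$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\D_S(\mu_j,\nu_j)\to0$ for every $S$;
\item[(b)] the outputs of the single head $A=V=I$ on $\mu_j$ and $\nu_j$ differ by $o(1)$, uniformly in the query;
\item[(c)] $\SW(\mu_j,\nu_j)\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
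Clearly (a) implies (b), and (c) implies (a) by~\eqref{eq:neuron}. The head in (b) is the gradient of $x\mapsto\ln\mu(e^{\ip x\cdot})$, which vanishes at $0$. So (b) makes the Laplace transforms of $\mu_j$ and $\nu_j$ uniformly close on the ball. Choose any $|u_j|\le1$, and any subsequence along which both laws of $\ip{u_j}x$ converge on $[-1,1]$. The two limits have the same Laplace transform near $0$, so they are equal. This gives (c).
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $E=B$.
\begin{enumerate}
\item[(i)] For large $S$, any dimension-free constant $K$ with $\D_S\le K\cdot\SW$ satisfies $K\ge\exp(c_R2^{S/10})$.
\item[(ii)] Suppose the activations $(s-b)_+$ with $|b|\le1$ are admitted. Then no bound $\D_3\le K\cdot\SW^{\alpha}$ with $\alpha>0$ holds in all dimensions.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:sharp}.

\section{Applications}\label{sec:applications}

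Throughout this section $S\ge5$, and $K$ denotes a constant of the form $\exp(e^{C_RS})$.

\subsection{One Sub-Sample for All Networks}

\begin{corollary}\label{cor:sample}
Let $\mu^n$ be the empirical measure of $n$ independent draws from $\mu$. Then
\[
\mathbb E\,\D_S(\mu^n,\mu)\le K/\sqrt n .
\]
No choice of $n$ weighted tokens from the context achieves a better dimension-free rate.
\end{corollary}
\begin{proof}
Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle \citep[Theorem~4.12]{ledoux1991} give
\[
\mathbb E\,\Hg(\mu^n,\mu)\le\frac4n\,\mathbb E\sup_{|u|\le1,\,|b|\le1}\Big|\sum_i\epsilon_i(\ip u{x_i}-b)\Big|\le\frac8{\sqrt n},
\]
and~\eqref{eq:neuron} applies. Now let $\mu$ be uniform on $N\ge2n$ orthonormal tokens, and let $\nu$ be supported on $n$ of them. Along the normalized sum of those $n$ tokens, the two means differ by $(1-n/N)/\sqrt n$. Mean pooling detects this difference.
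\end{proof}

The supremum over networks is inside the expectation. The weights may be chosen after the sample is seen, and may have far more parameters than there are tokens.

\subsection{Moment Projections of the Context}

\citet{vuckovic2020} consider projections of a measure that preserve prescribed moments. Theorem~\ref{thm:main} shows how many moments of a \emph{context} have to be kept. If $\nu$ has the same moments as $\mu$ up to degree $n$, then $\M_t(\mu,\nu)\le2e^{-tn}$, and so
\[
\D_S(\mu,\nu)\le K\exp(-n\,e^{-C_RS}).
\]
Thus degree $e^{O(S)}\ln(2/\varepsilon)$ suffices for accuracy $\varepsilon\le1$ in every dimension.

An exponential degree is also necessary. Let $p=2^{\lfloor(S-5)/12\rfloor}$ and let $j$ be uniform on $\{1,\dots,p\}$. The laws of $\cos(2\pi j/p)$ and $\cos(\pi(2j+1)/p)$ on $[-1,1]$ share their moments of degree less than $p$. They are separated by $T_p$, which a network of weight at most $S$ computes and averages (Appendix~\ref{app:lower}).

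\subsection{Infinitely Deep and Shallow Networks}

Take a normalized block of weight one, multiply it by $S/L$, and repeat it $L$ times with shared parameters. The resulting network has weight $S$. Our estimates therefore hold uniformly in $L$, and pass to any pointwise limit as $L\to\infty$. However deep it is, such a network acts on the query like a shallow one.

\begin{corollary}\label{cor:shallow}
Fix a network of weight at most $S$, a finitely supported context $\mu$, and $\pi\in\calP(E)$. For every $n$ there are $u_i\in B$, $b_i\in[-1,1]$ and $v_i\in\R^D$ with $\sum_i|v_i|\le K$ and
\[
\Big\|F(\mu,x)-x-\sum_{i=1}^n(\ip{u_i}x-b_i)_+\,v_i\Big\|_{L^2(\pi)}\le\frac K{\sqrt n}.
\]
\end{corollary}
\begin{proof}
Combine Propositions~\ref{prop:network} and~\ref{prop:ridge} with~\eqref{eq:hinge}, and take real parts. This places $F(\mu,x)-x$ in the closed convex hull, in $L^2(\pi;\R^D)$, of the maps $(\ip ux-b)_+v$ with $|v|\le K$. Constants are the case $u=0$, $b=-1$. Averaging $n$ independent samples of such maps gives the claim; this is Maurey's argument \citep{pisier1981,barron1993}.
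\end{proof}

\paragraph{Shuffled Sentences.} Let the word vectors $e_1,\dots,e_N$ and position vectors $p_1,\dots,p_N$ be jointly orthonormal. Encode a word order $\sigma$ by the tokens $x_i=(e_{\sigma(i)}+p_i)/\sqrt2$. Two orders that differ at every position are at distance $\W_1=1$. However, their means agree, and $\sum_i\ip u{x_i}^2\le1$ for $|u|\le1$. A second-order Taylor expansion of $T_n$ gives $\M_t\le Ct^{-4}/N$, and hence $\D_S\le K/N$. At a fixed query, shuffling every word has a vanishing effect on every network of bounded weight.

\section{Related Work}\label{sec:related}

The question and the measure-theoretic model come from \citet{vuckovic2020,vuckovic2021}. \citet{kim2021} and \citet{castin2024} studied the size of the Lipschitz constant, and \citet{castin2025} proved Wasserstein stability at continuous depth. \citet{cole2026} and \citet{baptista2026} treat contexts without compact support. These works use Wasserstein distances or norms on sequences. Our contribution is a much weaker metric and a converse; we do not improve their constants. \citet{bohbot2025} prove sampling rates for given weights, whereas Corollary~\ref{cor:sample} is uniform over weights and dimensions. In a fixed dimension, the fact that attention separates measures underlies the universality theorem of \citet{furuya2025}.

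Superpositions of exponentials as a model of shallow networks go back to \citet{barron1993}. The closest results on compositions that we know are based on polynomial expansions. \citet{zhang2016} place deep networks with entire activations in a dimension-free kernel space. \citet{shalev2011} and \citet{venturi2022} treat other activations by approximation, at a cost that grows as the accuracy improves. Such approximations lead to H\"older or weaker moduli of continuity. A Lipschitz estimate needs the exact representation of Theorem~\ref{thm:wiener}. There is no conflict with the depth separation of \citet{eldan2016}, where the weights grow with the dimension. Size-independent uniform convergence for feedforward networks was proved by \citet{golowich2018}, and we do not claim that Corollary~\ref{cor:sample} alone needs the full strength of Theorem~\ref{thm:main}.

Theorem~\ref{thm:wiener} is a quantitative relative of the Wiener--L\'evy theorem. In the classical Wiener algebra, the norm of an inverse cannot in general be controlled \citep{nikolski1999}. Splitting an object into a low-rank part and a pseudorandom part follows \citet{frieze1999}. Lemma~\ref{lem:leray} is a quantitative form of the classical Fourier--Laplace representation on convex domains. The example behind Proposition~\ref{prop:sharp} uses a Rudin--Shapiro polynomial, and is modelled on the inner-product lower bound of \citet{hajnal1993}.

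\section{Conclusion}

The response of a bounded analytic Transformer to its context is governed, from above and from below, by the moments of one-dimensional marginals up to degree about $e^{\Theta(S)}$. Additional weight buys resolution along single directions. It does not buy access to differences between contexts that are invisible in every direction.

The result concerns fixed $R$ and $S$, and its constants are far too large to certify trained models. We have not optimized their dependence on $R$. We have also not treated causal masks, or feedforward blocks that are bounded only in operator norm.

\appendix

\section{Proofs From Section~\ref{sec:structure}}

\subsection{A Finite-Dimensional Representation}

\begin{lemma}\label{lem:leray}
Let $0<t\le1/10$ and work in $\C^k$. There is a complex measure $\chi$ on $\partial\Omega_{2t}\times\C^k$ with $\int e^{h_t(\lambda)}|\chi|(\dd w,\dd\lambda)\le t^{-3k}$ such that
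\[
g(x)=\int g(w)\,e^{\ip\lambda x}\,\chi(\dd w,\dd\lambda),\qquad x\in B,
\]
for every Banach-valued $g$ that is holomorphic near $\Omega_{2t}$.
\end{lemma}
\begin{proof}
It suffices to treat scalar $g$ and $k\ge1$. We use the Cauchy--Leray formula \citep[Chapter~IV, \S3]{range1986}. If $\Omega=\{p\le0\}$ is a compact convex body with smooth defining function $p$, then for interior points $x$,
\[
g(x)=\int_{\partial\Omega}\frac{g(w)\,\omega(\dd w)}{\ip{w^*}{w-x}^k},\qquad
w^*=\Big(\frac{\partial p}{\partial w_j}\Big)_j,\qquad
\omega=\frac{\partial p\wedge(\bar\partial\partial p)^{k-1}}{(2\pi i)^k}.
\]
Take $p=|\re w|^2/a^2+|\im w|^2/b^2-1$, with $a=\cosh2t$ and $b=\sinh2t$. Then $\bar\partial\partial p=\gamma\sum_j\dd\bar w_j\wedge\dd w_j$, where $\gamma=(a^{-2}+b^{-2})/2$. Hence $\omega$ is a positive multiple of $|\nabla p|$ times surface measure. By Stokes' theorem its mass is
\[
k!\,(\gamma/\pi)^k\operatorname{vol}(\Omega_{2t})=(\gamma ab)^k=(\coth4t)^k\le t^{-k}.
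\]
On the boundary, $w^*=\re w/a^2-i\im w/b^2$ satisfies $\re\ip{w^*}w=h_{2t}(w^*)=1$. So $h_t(w^*)\le1-t^2$ by~\eqref{eq:gap}. The representation
\[
\ip{w^*}{w-x}^{-k}=\frac1{(k-1)!}\int_0^\infty s^{k-1}e^{-s\ip{w^*}w}\,e^{\ip{sw^*}x}\,\dd s
\]
therefore has cost at most $t^{-2k}$. Substituting it into the Cauchy--Leray formula proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wiener}}\label{app:wiener}

Put $t=\delta^7$, $h=h_t$, $M=2/\delta$ and $\varepsilon=\delta/(4e)$. Choose a representation
\[
u(x)=\int a(\theta)e^{\ip{\zeta(\theta)}x}m(\dd\theta),\qquad\|a\|\le1,\qquad\int e^{h_\delta(\zeta)}\dd m\le M .
\]
It extends $u$ holomorphically to the interior of $\Omega_\delta$. By~\eqref{eq:gap},
\begin{equation}\label{eq:margin}
h(\zeta)\le h_{\delta/2}(\zeta)\le h_\delta(\zeta)-\delta^3|\zeta|/4 .
\end{equation}

\paragraph{Step 1: Taylor coefficients.} By~\eqref{eq:margin}, $u$ is $3\delta^{-4}$-Lipschitz on $\Omega_{\delta/2}$. Every point of $\Omega_{2t}$ is within $e^{2t}-1\le3t$ of $B$. Hence $u(\Omega_{2t})$ lies within $9\delta^3\le\delta/4$ of $u(B)$. For $w$ near $\Omega_{2t}$ and $\|y\|<\delta/2$ we thus have
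\begin{equation}\label{eq:taylor}
\Phi(u(w)+y)=\sum_{n\ge0}\Phi_n(w)[y,\dots,y],\qquad\|\Phi_n(w)\|\le\delta^{-1}(2e/\delta)^n .
\end{equation}
Here $\Phi_n(w)=D^n\Phi(u(w))/n!$ is a symmetric $n$-linear map, holomorphic in $w$. The bound combines Cauchy's estimate with the polarization constant $n^n/n!\le e^n$ \citep{mujica1986}.

\paragraph{Step 2: the projection.} Set
\[
\rho=4\delta^{-3}\ln\frac{6M}\varepsilon,\qquad\Gamma=1+\frac{3e^2M}\varepsilon,\qquad\Lambda=\Gamma^2\rho^2,\qquad\tau=\frac\varepsilon{24\Gamma^2}.
\]
By~\eqref{eq:margin}, $\int_{|\zeta|>\rho}e^{h(\zeta)}\dd m\le\varepsilon/6$. Let $m_0=e^{h(\zeta)}\mathbf 1_{|\zeta|\le\rho}\,m$, which has mass at most $M$. Let $P$ be the orthogonal projection onto the eigenspaces with eigenvalue greater than $\tau$ of the real matrix
\[
\int(\re\zeta\otimes\re\zeta+\im\zeta\otimes\im\zeta)\,\dd m_0 .
\]
The trace of this matrix is at most $M\rho^2$, so $P$ has rank $k\le M\rho^2/\tau$. Both $k$ and $\Lambda$ are at most $\delta^{-C}$. Write $\zeta^\perp=\zeta-P\zeta$. Splitting $q\in\C^d$ into real and imaginary parts gives
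\begin{equation}\label{eq:variance}
\int|\ip q{\zeta^\perp}|^2\,\dd m_0\le2\tau|q|^2 .
\end{equation}
Put $r_\zeta(x)=e^{\ip\zeta x}-e^{\ip{P\zeta}x}$, so that $u(x)-u(Px)=\int a\,r_\zeta(x)\,\dd m$.

\paragraph{Step 3: multiplying by one remainder.} Define $\tilde h(v)=(\Lambda^2+h(v)^2)^{1/2}$ for $v\in\C^d$. It satisfies $\tilde h\ge h$ and $\tilde h(v+\xi)\le\tilde h(v)+h(\xi)$. By concavity of the square root and $h(\xi)^2\le2|\xi|^2$,
\begin{equation}\label{eq:smooth}
\tilde h(v+\xi)\le\tilde h(v)+\re\ip{q_v}\xi+\frac{|\xi|^2}\Lambda,
\qquad q_v:=\frac{\cosh^2t\,\re v-i\sinh^2t\,\im v}{\tilde h(v)} .
\end{equation}
Note that $|q_v|^2\le2$. Call $\zeta$ \emph{good for $v$} if $|\zeta|\le\rho$ and $|\ip{q_v}{\zeta^\perp}|\le1/\Gamma$.

Let $\vartheta$ be the measure on $\C$ that is the sum of unit masses at $0$ and $1$ and of the uniform probability on the circle $|z|=\Gamma$. Define a Borel function $c(v,\zeta,z)$ as follows.
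\begin{itemize}
\item If $\zeta$ is good for $v$, then $c=1/(z-1)$ on the circle, and $c=0$ at $z=0,1$.
\item Otherwise $c=1$ at $z=1$, $c=-1$ at $z=0$, and $c=0$ on the circle.
\end{itemize}
For entire $\phi$, the average of $\phi(z)/(z-1)$ over the circle is $\phi(1)-\phi(0)$. So in both cases
\begin{equation}\label{eq:step}
e^{\ip vx}\,r_\zeta(x)=\int c(v,\zeta,z)\,e^{\ip{v+P\zeta+z\zeta^\perp}x}\,\vartheta(\dd z).
\end{equation}
We claim that for every $v$,
\begin{equation}\label{eq:drift}
\iint|c(v,\zeta,z)|\,e^{\tilde h(v+P\zeta+z\zeta^\perp)}\,\vartheta(\dd z)\,\dd m\le\varepsilon\,e^{\tilde h(v)} .
\end{equation}
If $\zeta$ is good and $|z|=\Gamma$, then~\eqref{eq:smooth} bounds the exponent by $\tilde h(v)+h(\zeta)+2$. Good frequencies therefore contribute at most $e^{\tilde h(v)}Me^2/(\Gamma-1)=e^{\tilde h(v)}\varepsilon/3$.

Any other $\zeta$ contributes at most $2e^{\tilde h(v)+h(\zeta)}$. Those with $|\zeta|>\rho$ contribute at most $e^{\tilde h(v)}\varepsilon/3$ in total. The rest have $m_0$-mass at most $4\tau\Gamma^2=\varepsilon/6$, by~\eqref{eq:variance} and Markov's inequality. They also contribute at most $e^{\tilde h(v)}\varepsilon/3$, which proves~\eqref{eq:drift}.

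\paragraph{Step 4: products of remainders.} Write $\zeta_i=\zeta(\theta_i)$, $v_0=0$ and $v_i=v_{i-1}+P\zeta_i+z_i\zeta_i^\perp$. Iterating~\eqref{eq:step} gives
\begin{equation}\label{eq:product}
\prod_{i=1}^nr_{\zeta_i}(x)=\int\prod_{i=1}^nc(v_{i-1},\zeta_i,z_i)\;e^{\ip{v_n}x}\,\dd\vartheta^{\otimes n}.
\end{equation}
Use $h\le\tilde h$, and apply~\eqref{eq:drift} to the pairs $(\theta_i,z_i)$ in the order $i=n,\dots,1$. This gives
\begin{equation}\label{eq:productcost}
\iint\prod_{i=1}^n|c(v_{i-1},\zeta_i,z_i)|\;e^{h(v_n)}\,\dd\vartheta^{\otimes n}\dd m^{\otimes n}\le e^\Lambda\varepsilon^n .
\end{equation}
In particular $(\int|r_\zeta(x)|\dd m)^n\le e^\Lambda\varepsilon^n$ for all $n$ and all $x\in B$. Taking $n$th roots and letting $n\to\infty$ shows that $\|u(x)-u(Px)\|\le\varepsilon<\delta/2$.

\paragraph{Step 5: summation.} We may now use~\eqref{eq:taylor} at $w=Px$. By multilinearity,
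\[
\Phi(u(x))=\sum_{n\ge0}\int\Phi_n(Px)[a(\theta_1),\dots,a(\theta_n)]\prod_{i=1}^nr_{\zeta_i}(x)\;\dd m^{\otimes n}.
\]
Represent the first factor by Lemma~\ref{lem:leray} on the complexified range of $P$, and the product by~\eqref{eq:product}. The coefficients are strongly measurable, since $\Phi_n$ is continuous in all its arguments. By~\eqref{eq:taylor} and~\eqref{eq:productcost}, the total cost is at most
\[
t^{-3k}\,\delta^{-1}e^\Lambda\sum_{n\ge0}(2e\varepsilon/\delta)^n=2\delta^{-21k-1}e^\Lambda\le\exp(\delta^{-C}).\qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:ridge}}\label{app:ridge}

Use an orthonormal basis of the span of $\re\zeta$ and $\im\zeta$ to write the function as $g(Yx)$. Here $Y:\R^d\to\R^2$ has norm at most one, and $g$ is entire with $|g|\le1$ on $\Omega_t\subset\C^2$.

Let $U_n$ be the Chebyshev polynomial of the second kind, and let $u_{n,j}$ be the unit vector at angle $j\pi/(n+1)$. By \citet{logan1975}, the functions $\pi^{-1/2}U_n(\ip{u_{n,j}}\cdot)$, for $0\le j\le n$, form an orthonormal basis of $L^2$ of the unit disc. Write $g=\sum c_{n,j}U_n(\ip{u_{n,j}}\cdot)$.

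Rotate coordinates so that $u_{n,j}$ is the first basis vector, and parametrize the disc by $(\cos\theta,s\sin\theta)$. Then
\[
c_{n,j}=\frac1\pi\int_0^\pi G(\theta)\sin((n+1)\theta)\,\dd\theta,\qquad
G(\theta):=\sin\theta\int_{-1}^1g(\cos\theta,s\sin\theta)\,\dd s .
\]
The function $G$ is entire, odd and $2\pi$-periodic. Let $y=|\im\theta|\le t^2/2$. The point $(\cos\theta,s\sin\theta)$ has real part of norm at most $\cosh y$ and imaginary part of norm at most $\sinh y$. It lies in $\Omega_t$, because $\sinh^2y\le\sinh^4t/\cosh2t$. So $|G|\le3$ on this strip, and shifting the contour gives $|c_{n,j}|\le3e^{-nt^2/2}$.

Since $U_n=\sum_{l=0}^nT_{|n-2l|}$, the series converges uniformly on the closed disc. It gives the required expansion, with weighted sum at most $3\sum_n(n+1)^2e^{-nt^2/4}\le Ct^{-6}$. Integrating against $\mu-\nu$, which annihilates $T_0$, and then over a representation of $f$ proves the second claim. \qed

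\subsection{Proof of Proposition~\ref{prop:network}}\label{app:network}

The context is fixed, so the keys of every head are fixed real vectors of norm at most $R$. Let $S_\ell$ be the weight of layer $\ell$. The input to a block will be written $cx+\kappa$, with $c$ a scalar and $\kappa$ a vector. Put
\[
\calO_0=[0,\sqrt R]\times\{\kappa\in\R^D:|\kappa|\le R+1\},\qquad r=R^{-4}.
\]
Let $\calO$ be the open $r$-neighbourhood of $\calO_0$ in $\C^{1+D}$. Let $X_0$ be the space of bounded holomorphic maps $\calO\to\C^D\times\C$, with the supremum norm. For a unit or a block $\beta$, define $U_\beta:B\to X_0$ by
\[
U_\beta(x)(c,\kappa)=\big(\beta(cx+\kappa),\ \ip x{\beta(cx+\kappa)}\big).
\]

\paragraph{Step 1: single units.} We show that $\|U_\beta\|_{t_R}\le C_R$ for every unit of weight one, with $t_R>0$ depending only on $R$.

For a neuron, $U_\beta(x)=\Phi(\ip wx,\ip{w'}x,\ip vx)$, where
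\[
\Phi(s_1,s_2,s_3)(c,\kappa)=\phi(cs_1+\ip w\kappa)\,\psi(cs_2+\ip{w'}\kappa)\,(v,s_3).
\]
If each $s_i$ is within $r$ of $[-1,1]$, the arguments of $\phi$ and $\psi$ are within $1/(2R)$ of $[-2R,2R]$. So $\Phi$ is holomorphic into $X_0$ and bounded by $C_R$ there. The three linear forms have exponential norm at most $3$, and Theorem~\ref{thm:wiener} applies.

For a head with keys $y_j$ of masses $\pi_j$, we have $U_\beta=N/Z$, where
\[
Z(x)=\sum_j\pi_je^{\ip{A(cx+\kappa)}{y_j}},\qquad
N(x)=\sum_j\pi_je^{\ip{A(cx+\kappa)}{y_j}}\big(Vy_j,\ip x{Vy_j}\big).
\]
Each exponent is $c\ip x{A^Ty_j}+\ip{A\kappa}{y_j}$. As a map from $B$ into the algebra $H^\infty(\calO)$, it has norm $\|\cdot\|_{1/10}\le C_R$. Hence $\|Z\|_{1/10}$ and $\|N\|_{1/10}$ are at most $C_R$. For $x\in B$ and $(c,\kappa)\in\calO$, each exponent has imaginary part in $[-1,1]$ and real part in $[-2R^3,2R^3]$. Thus $\re Z\ge e^{-2R^3}/2$. Division is therefore holomorphic and bounded by $C_R$ on a $c_R$-neighbourhood of $(N,Z)(B)$, and Theorem~\ref{thm:wiener} applies again.

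Summing over the units of layer $\ell$, the map $U_\ell:=U_{\beta^\mu_\ell}$ satisfies $\|U_\ell\|_{t_R}\le C_RS_\ell$. Let $X=X_0^L$, normed by the sum of the norms of the components. Then $u=(U_1,\dots,U_L)$ satisfies $\|u\|_{t_R}\le C_RS$.

\paragraph{Step 2: the recursion.} For $p\in X$ define states $(K_\ell,\lambda_\ell)\in\C^D\times\C$ by
\[
(K_0,\lambda_0)=0,\qquad(K_\ell,\lambda_\ell)=(K_{\ell-1},\lambda_{\ell-1})+p_\ell\big(J(K_{\ell-1},\lambda_{\ell-1})\big).
\]
Here $J(K,\lambda)=(c,cK)$. For a plain network $c=1$. For a normalized network $c=Q^{-1/2}$, with the principal branch and $Q=\eta+1+2\lambda+\ip KK$.

Take $p=u(x)$ with $x\in B$. By induction the states are real, $\lambda_\ell=\ip x{K_\ell}$, and $J(K_\ell,\lambda_\ell)\in\calO_0$. In the plain case the last assertion follows from Assumption~\ref{assump}. In the normalized case it follows from
\[
Q=\eta+1-|x|^2+|x+K|^2,\qquad\text{which gives}\qquad Q\ge1/R,\quad|K|\le1+\sqrt Q .
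\]
For $x\in E$ this recursion is the network itself: $F_\ell(\mu,x)=x+K_\ell$ and $\hat F_\ell(\mu,x)=c_\ell x+c_\ell K_\ell$.

\paragraph{Step 3: perturbing the blocks.} Consider one of these real states. In the normalized case, the two bounds just displayed show that moving it by $e\le1$ changes $Q$ by at most $C_R\,e\,Q$. In both cases, it follows that $J$ is holomorphic and $C_R$-Lipschitz on the complex ball of radius $c_R$ around the state. After decreasing $c_R$, the image of this ball lies within $r/2$ of $\calO_0$. By Cauchy's estimate, $U_\ell(x)$ is $C_RS_\ell$-Lipschitz there.

Now let $\|p-u(x)\|<\delta$, and let $e_\ell$ be the distance between the states generated by $p$ and by $u(x)$. As long as $e_{\ell-1}<c_R$,
\[
e_\ell\le(1+C_RS_\ell)\,e_{\ell-1}+\|p_\ell-U_\ell(x)\| .
\]
Hence $e_\ell\le e^{C_RS}\delta$. Take $\delta=e^{-C_R'S}$ with $C_R'$ sufficiently large. Then $e_\ell<c_R$ for every $\ell$, by induction. The recursion is thus well defined on the $\delta$-neighbourhood of $u(B)$. It is holomorphic in $p$, because evaluation $X_0\times\calO\to\C^{D+1}$ is holomorphic. On that neighbourhood, $|K_\ell|\le C_RS$ and $|J(K_\ell,\lambda_\ell)|\le C_R$.

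Finally, append the linear forms $\ip ax$ and $\ip bx$ to $u$. Each of the three functions in the statement is then a holomorphic function of $u(x)$, bounded by $C_RS$ on the $\delta$-neighbourhood of $u(B)$. Enlarge $C_R'$ so that $\delta\le\min(t_R,1/10)$ and all these norms and bounds are at most $1/\delta$. Theorem~\ref{thm:wiener} completes the proof. \qed

\section{Proofs From Section~\ref{sec:regularity}}

\subsection{The Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

Fix a network. By induction on $\ell$, weak convergence of contexts implies uniform convergence of $F_\ell$ on the compact set $E$. By~\eqref{eq:chain} it also implies convergence in $\M_t$. We may therefore assume that $\mu$ and $\nu$ are finitely supported. Put
\[
e_\ell=\sup_{x\in E}|F_\ell(\mu,x)-F_\ell(\nu,x)| .
\]
By Propositions~\ref{prop:network} and~\ref{prop:ridge}, integrating either scalar function of Proposition~\ref{prop:network} against $\mu-\nu$ gives at most $\Delta:=\exp(e^{C_RS})\,\M_{t_-}(\mu,\nu)$ in absolute value.

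A head in layer $\ell$ outputs $H(f^\mu,\mu)$, where $f^\mu=\hat F_{\ell-1}(\mu,\cdot)$ and
\[
H(f,\pi)=\frac{\int Vf(y)\,e^{\ip{Af(x)}{f(y)}}\,\pi(\dd y)}{\int e^{\ip{Af(x)}{f(y)}}\,\pi(\dd y)} .
\]
First replace $\mu$ by $\nu$ in the second argument. Taking $a=Af^\mu(x)$, the denominator changes by at most $\Delta$. Pairing with unit vectors, the numerator changes by at most $\|V\|\Delta$. All exponentials lie in $[e^{-R^3},e^{R^3}]$, so $H$ changes by at most $C_R\|V\|\Delta$.

Next replace $f^\mu$ by $f^\nu$. Both are bounded by $R$, and they differ by at most $\sqrt R\,e_{\ell-1}$. So $H$ changes by at most $C_R\|V\|e_{\ell-1}$. By Cauchy's estimate, a neuron changes by at most $C_R|v|e_{\ell-1}$. Altogether,
\[
e_\ell\le(1+C_RS_\ell)\,e_{\ell-1}+C_RS_\ell\,\Delta,\qquad e_0=0 .
\]
This gives $e_L\le e^{C_RS}\Delta$. \qed

\subsection{The Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

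Fix $|u|\le1$. Write $s=\ip ux$, and abbreviate $T_n(s)$ to $T_n$. Let $m=\lfloor(S-5)/12\rfloor$ and $p=2^m$. We build a plain network that leaves the input coordinates unchanged and uses five further coordinates, each with values in $[-1,1]$.

The first layer, of weight $3$, writes $(T_0,T_1,T_1)$. Each of the next $m$ layers replaces $(T_j,T_{j+1},T_l)$ by either $(T_{2j},T_{2j+1},T_{2l})$ or $(T_{2j+1},T_{2j+2},T_{2l})$, using
\[
T_{2j}=2T_j^2-1,\qquad T_{2j+1}=2T_jT_{j+1}-s .
\]
This needs only constant and identity activations. It costs weight $4$ per coordinate, including the subtraction of the old value. We thereby obtain $T_p$ together with any chosen $T_r$, $0\le r\le p$.

Since $|T_q(z)|\le(2|z|+1)^q$, the function $(5R)^{-q}T_q$ is an admissible activation for every $q\ge0$. As $T_q\circ T_p=T_{pq}$, one neuron writes $(5R)^{-q}T_{pq}T_r$ into the fourth coordinate. One head with $A=0$ averages it into the fifth. The total weight is $12m+5\le S$, so
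\[
|(\mu-\nu)(T_{pq}T_r)|\le(5R)^q\,\D_S(\mu,\nu)\qquad(q\ge0,\ 0\le r\le p).
\]
Let $\alpha_q=\max_{n\le p(q+1)}|(\mu-\nu)(T_n)|$. Then $\alpha_0\le\D_S$. For $q\ge1$, the identity $T_{pq+r}=2T_{pq}T_r-T_{pq-r}$ gives $\alpha_q\le2(5R)^q\D_S+\alpha_{q-1}$. By induction $\alpha_q\le4(5R)^q\D_S$, and so
\[
|(\mu-\nu)(T_n)|\le4(5R)^{n/p}\,\D_S(\mu,\nu)\qquad(n\ge1).
\]
Since $\ln(5R)/p\le t_+$, this is the claimed bound. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $y$ be uniform on $\{0,1,2,3\}^k$, and let $\pi_0$ be the law of $x=y/(3\sqrt k)\in B$. Let $N$ be the number of indices with $y_i=3$, and put $\chi=(-1)^N$, so that $\mathbb E\chi=2^{-k}$. Let $\mu$ and $\nu$ be the laws of $x$ given $\chi=1$ and $\chi=-1$. Then
\[
\mu-\nu=\frac{2(\chi-2^{-k})}{1-4^{-k}}\,\pi_0,\qquad(\mu-\nu)(\chi)=2 .
\]
For $|w|=1$, the parallelogram law gives $|1+w+w^2-w^3|^2+|1+w-w^2+w^3|^2=8$. By independence, $|\mathbb E\chi e^{i\ip\omega x}|\le2^{-k/2}$ for every $\omega\in\R^k$. So the Fourier transform of $\mu-\nu$ is bounded by $6\cdot2^{-k/2}$.

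A $1$-Lipschitz function on $[-1,1]$ that vanishes at $0$ extends to a $1$-Lipschitz function supported in $[-2,2]$. By Plancherel and Cauchy--Schwarz, the Fourier transform of the extension has $L^1$ norm at most $C$. Hence
\[
\SW(\mu,\nu)\le C\,2^{-k/2}.
\]

\emph{(i)} We have $N=\sum_ig(y_i)$ with $g(y)=y(y-1)(y-2)/6$. The activation $g(3\sqrt k\,z)/((7R)^3k^{3/2})$ is admissible and bounded by one. Let $m$ be the least integer with $2^m\ge\pi(7R)^3k^{5/2}$. One layer of weight at most one computes $\pi N/2^m$, and one neuron takes its cosine. Then $m$ layers $c\mapsto2c^2-1$, each of weight $4$, produce $\chi$, and one head averages it. All the added coordinates stay in $[-1,1]$ for every input in $B$. Thus $\D_S(\mu,\nu)\ge2$ whenever $S\ge4m+3$. This allows $k\ge c_R2^{S/10}$ for large $S$, and forces $K\ge2^{k/2}/C$.

\emph{(ii)} Put $\Delta=1/(3k^{3/2})$. One layer of weight one computes
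\[
z=\frac1k\sum_i\Big(x_i-\frac2{3\sqrt k}\Big)_+=N\Delta .
\]
Piecewise linear interpolation gives $\chi=1+\sum_{j=0}^{k-1}c_j(z-j\Delta)_+$ with $|c_j|\le4/\Delta$. So for some $j$, the means of $(z-j\Delta)_+$ under $\mu$ and $\nu$ differ by at least $\Delta/(2k)$. One more neuron and one averaging head give $\D_3(\mu,\nu)\ge k^{-5/2}/6$. As $k\to\infty$, this exceeds any fixed multiple of $\SW(\mu,\nu)^\alpha$. \qed

\end{document}
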